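# A Short Proof of the Optimality Guarantee for Reinforcement Learning from LTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning can be applied to a Linear Temporal Logic (LTL) task once the task has been translated into rewards. Shao and Kwiatkowska introduced a family of such translations. Their main theorem states that, for suitable parameters, maximizing the expected reward also maximizes the probability of satisfying the task. We give a short proof of this theorem from one telescoping sum and bounded convergence. The proof needs no recurrent classes, no hitting times, and no prior result on optimal policies for Büchi objectives. It covers the whole reward family, both without discounting on non-accepting steps and with any discount factor close enough to 1. We also show that a discount factor below 1 must in general depend on the rewards, and we bound this dependence.

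## 1 Introduction

LTL describes tasks that never finish, such as patrolling a building while avoiding hazards. To learn such a task in an unknown Markov decision process (MDP), one usually runs a Büchi automaton alongside the MDP and rewards the agent whenever the automaton enters an accepting state. The rewards must be designed so that a policy with the highest expected return also has the highest probability of accepting infinitely often.

Shao and Kwiatkowska [2023, Theorem 2] give such a guarantee for rewards that vary with a counter of accepting visits. Their proof classifies the bottom strongly connected components (BSCCs) of each induced Markov chain and extends the classification across counter values. It then estimates the return from the time spent before and inside these components.

We show that this analysis can be omitted. Suppose that non-accepting steps are not discounted, rewards are at most $U$, and a path has $N$ accepting steps. Then its return lies between $\mathbf 1\{N=\infty\}$ and $\min(1,UN)$, and these bounds meet as $U\to0$. Only finitely many policies have to be ruled out, so no rate of convergence is needed.

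We contribute: (i) a self-contained proof of the guarantee, in which optimality is measured against all history-dependent randomized policies; (ii) an example showing that the original order of quantifiers can force the discount factor to equal 1; and (iii) a separate error bound for choosing a discount factor below 1.

### Related Work

To our knowledge, the simplest earlier arguments are those of Hahn *et al.* [2019] and Voloshin *et al.* [2023]. Both correspond to constant rewards with no discounting on non-accepting steps.

Hahn *et al.* [2019, Lemmas 1–2 and Theorem 3] bound the error by the expected number of accepting transitions before a BSCC is reached. They take the existence of memoryless optimal policies for Büchi objectives as known, and conclude from the gap between finitely many policies. Hahn *et al.* [2020a] recast this construction as discounting on accepting steps only. Voloshin *et al.* [2023, Lemma 4.1] are closest to our argument. They sum the return along each path and then use a conditional moment generating function. Their error is proportional to the expected number of accepting visits on failing paths, and the finiteness of this number is a further fact about finite Markov chains.

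Discounting on non-accepting steps is treated by Bozkurt *et al.* [2020], using return times in BSCCs and Jensen's inequality, and by Hahn *et al.* [2020b]. A pathwise upper bound on the return appears in the proof of Lemma 2 of Bozkurt *et al.* The later account of the counter construction in [Shao, 2026, Theorem 6.10] also argues through hitting times.

We take the pathwise summation and the finite gap from these works. Approximating infinite-horizon objectives by successive limits of discount factors is due to de Alfaro *et al.* [2003]. Inheriting optimal policies from discounted problems goes back to Blackwell [1962], and was developed for several discount factors by Gimbert and Zielonka [2007; 2010]. Our simplification is to take both limits on individual paths, where every quantity is bounded by 1. This removes the moment estimates and the Markov chain analysis, and it yields memoryless optimality as a consequence.

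## 2 Preliminaries

We fix notation and state the one fact about dynamic programming that we use.

### 2.1 Markov Decision Processes

A finite MDP has a finite state set $X$, an initial state $x_0$, a finite non-empty set of actions at each state, and transition probabilities $T(x,a,y)$. A *policy* $\sigma$ assigns a distribution over available actions to each finite history. It induces a probability measure $\mathbb P_\sigma$, with expectation $\mathbb E_\sigma$, on paths $x_0,a_0,x_1,a_1,\dots$

A policy is *deterministic memoryless* if its action is a function of the current state. We write $\Pi$ for the finite set of these policies.

### 2.2 Reinforcement Learning

Suppose that each transition carries a reward $r(x,a,y)\ge0$ and a discount $d(x,a,y)\in[0,1]$. Write $r_t$ and $d_t$ for their values at step $t$, that is, on $(x_t,a_t,x_{t+1})$. The *return* of a path is

$$
G=\sum_{t\ge0}w_tr_t,\qquad\text{where } w_0=1 \text{ and } w_{t+1}=w_td_t. \tag{1}
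$$

**Fact 1** ([Shapley, 1953]). *If every discount in a finite MDP is less than 1, then some $\pi\in\Pi$ satisfies $\mathbb E_\pi[G]\ge\mathbb E_\sigma[G]$ for all policies $\sigma$.*

This is the usual contraction argument for the Bellman equation. We include it in Appendix A.1.

## 3 Our Method

We first recall the product MDP and rewards of Shao and Kwiatkowska [2023]. We then bound the return of a single path and deduce the guarantee.

### 3.1 Product MDP

Take a finite MDP whose states $s\in S$ are labelled with sets of atomic propositions. Take also a limit-deterministic Büchi automaton for the LTL formula [Sickert *et al.*, 2016], with states $Q$ and accepting states $\mathcal F$. Missing transitions on letters lead to a rejecting sink.

**Definition 1 (Product MDP).** For $K\in\mathbb N$, the product has states $X=S\times Q\times\{0,\dots,K\}$, initial state $x_0=(s_0,q_0,0)$, and accepting set $F=S\times\mathcal F\times\{0,\dots,K\}$. There are two kinds of action at $(s,q,n)$.

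- An environment action updates $s$ as in the original MDP, and updates $q$ by reading the label of $s$. If the new automaton state is accepting, $n$ becomes $\min(n+1,K)$.
- An $\epsilon$-action moves $q$ along an $\epsilon$-transition and leaves $s$ and $n$ unchanged.

Call step $t$ *accepting* if $x_{t+1}\in F$, and let $N\in\{0,1,\dots,\infty\}$ be the number of accepting steps. The Büchi condition is the event $N=\infty$. Put

$$
p^\sigma=\mathbb P_\sigma(N=\infty),\qquad p^*=\sup_\sigma p^\sigma,
$$

where the supremum is over all policies. We do not assume that it is attained.

### 3.2 Reward Structure

**Definition 2 (Reward structure).** Let $U\in(0,1)$, $R=(R_0,\dots,R_K)\in(0,U]^{K+1}$ and $\gamma\in(0,1]$. With $n_t$ the counter value of $x_t$, set

$$
(r_t,d_t)=\begin{cases}(R_{n_t},\,1-R_{n_t})&\text{if step $t$ is accepting,}\\ (0,\,\gamma)&\text{otherwise.}\end{cases}
$$

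We write $G_\gamma$ for the return (1) and $V^\sigma_\gamma=\mathbb E_\sigma[G_\gamma]$, leaving $R$ implicit.

**Lemma 1.** *On every path, $G_\gamma$ is non-decreasing in $\gamma$ and tends to $G_1$ as $\gamma\uparrow1$. Moreover,*

$$
\mathbf 1\{N=\infty\}\;\le\;G_1\;\le\;\min(1,UN). \tag{2}
$$

*Proof.* Each term of (1) is a non-negative constant times a non-negative power of $\gamma$. The first claim follows by monotone convergence.

For $\gamma=1$ we have $d_t=1-r_t$ at every step. Hence $w_tr_t=w_t-w_{t+1}$, and the sum telescopes:

$$
G_1=1-\prod_{t\ge0}(1-r_t)\le1 .
$$

If $N=\infty$, infinitely many factors are at most $1-\min_nR_n<1$, so $G_1=1$. Finally, $w_t\le 1$ gives $G_1\le\sum_tr_t\le UN$. ∎

### 3.3 Optimality Guarantee

**Theorem 1 (Optimality guarantee).** *For every product MDP there is $U\in(0,1)$ with the following property. For every $R\in(0,U]^{K+1}$ there is $\gamma_0\in(0,1)$ such that, for all $\gamma\in[\gamma_0,1]$, every policy $\pi$ that maximizes $V^\pi_\gamma$ over $\Pi$ satisfies $p^\pi=p^*$.*

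*In particular, this $U$ together with $\gamma=1$ works for all $R\in(0,U]^{K+1}$ simultaneously.*

The last sentence gives Theorem 2 of Shao and Kwiatkowska [2023], which asks for one pair $U,\gamma\in(0,1]$ that serves all admissible rewards. The first part also supplies discount factors below 1, as used in Q-learning.

*Proof.* Call $\pi\in\Pi$ *bad* if $p^\pi<p^*$. Since $\Pi$ is finite, there is a real number $c<p^*$ with $p^\pi<c$ for every bad $\pi$.

*Bad policies earn less than $c$.* As $U\downarrow0$, we have $\min(1,UN)\to\mathbf 1\{N=\infty\}$ on every path. By bounded convergence, $\mathbb E_\pi[\min(1,UN)]\to p^\pi$. Fix $U\in(0,1)$ so that this expectation is below $c$ for each of the finitely many bad policies. By Lemma 1, $V^\pi_\gamma<c$ for every bad $\pi$, every $R\in(0,U]^{K+1}$ and every $\gamma\in(0,1]$.

*Some policy in $\Pi$ earns more than $c$.* Fix $R$, and choose any policy $\sigma$ with $p^\sigma>c$. By Lemma 1 and bounded convergence,

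$$
\lim_{\gamma\uparrow1}V^\sigma_\gamma=V^\sigma_1\ge p^\sigma>c .
$$

So $V^\sigma_{\gamma_0}>c$ for some $\gamma_0\in(0,1)$. By Fact 1, some $\hat\pi\in\Pi$ has $V^{\hat\pi}_{\gamma_0}>c$. By monotonicity, $V^{\hat\pi}_\gamma>c$ for all $\gamma\in[\gamma_0,1]$.

For these $\gamma$, therefore, no bad policy is a maximizer. ∎

A maximizer over $\Pi$ always exists, so the proof also shows that a deterministic memoryless policy attains $p^*$.

Fact 1 serves only to compare with policies outside $\Pi$. The original proof compares policies within $\Pi$. For that comparison one can take $\hat\pi=\sigma$, and our argument then does not use even the Markov property.

## 4 Sensitivity Analysis

The proof of Theorem 1 is complete, and does not depend on this section. Here we examine how the parameters depend on each other.

### 4.1 The Discount Factor Depends on the Rewards

One might hope to strengthen Theorem 1 by choosing a single $\gamma<1$ for all $R$. This is impossible. The example below adapts one used against constant discounting by Hahn *et al.* [2019, Example 2] and Voloshin *et al.* [2023, Section 4].

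**Example 1.** The task is $\mathsf{GF}\,\mathit{goal}$, that is, to see *goal* infinitely often. The automaton has an initial state $q_0$, an accepting state $q_+$ and a third state $q_-$. From any state it moves to $q_+$ on reading *goal* and to $q_-$ otherwise. Thus a step is accepting exactly when it starts in an environment state labelled *goal*.

The initial environment state is unlabelled and has two actions.

- *Safe* enters a deterministic cycle of two states. Only the first of them is labelled *goal*.
- *Risky* enters one of two absorbing states, each with probability $1/2$. Only one of them is labelled *goal*.

The satisfaction probabilities are $1$ and $1/2$, respectively. Given any $U$ and any $\gamma<1$, let every $R_n$ equal $\rho=\min\{U,(1-\gamma)/2\}$. Summing the geometric series gives

$$
V_\gamma^{\mathrm{safe}}=\frac{\gamma\rho}{1-\gamma(1-\rho)}<\frac{\gamma\rho}{1-\gamma}\le\frac\gamma2=V_\gamma^{\mathrm{risky}} .
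$$

The reward-maximizing policy therefore chooses *risky*.

On this MDP the original statement holds only with $\gamma=1$, a value that it permits. Note also that $V^{\mathrm{safe}}_\gamma\to0$ as $\rho\to0$ with $\gamma<1$ fixed. The lower bound on the return in [Shao and Kwiatkowska, 2023, Appendix A.3] depends on the rewards only through $U$, so it cannot hold for the whole reward family.

### 4.2 Choosing the Parameters

A common $\gamma<1$ does exist once the rewards are bounded away from zero. Let $\tau=\inf\{t\ge1:x_t\in F\}$. Write $\mathbb E[Y;B]$ for the integral of $Y$ over an event $B$, and $\mathbb E_{\pi,x}$ for expectation when starting at $x$. Define

$$
C=\max_{\pi\in\Pi}\mathbb E_\pi[N;\,N<\infty],\qquad
D=\max_{\pi\in\Pi,\;x\in X}\mathbb E_{\pi,x}[\tau;\,\tau<\infty].
$$

**Proposition 1.** *The constants $C$ and $D$ are finite. If $0<\rho\le R_n\le U$ for all $n$, then every $\pi\in\Pi$ satisfies*

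$$
p^\pi-\frac{D(1-\gamma)}{\rho}\;\le\;V^\pi_\gamma\;\le\;p^\pi+CU .
$$

The proof is in Appendix A.2. Comparing a reward maximizer $\pi$ with a policy in $\Pi$ that attains $p^*$ gives

$$
p^*-p^\pi\le CU+\frac{D(1-\gamma)}{\rho}.
$$

Let $\delta$ be the least positive value of $p^*-p^\pi$ over $\Pi$, with $\delta=\infty$ if there is none. Whenever the right-hand side is below $\delta$, optimality holds for all $R\in[\rho,U]^{K+1}$ at once. Example 1 shows that requiring $1-\gamma=O(\rho)$ is unavoidable in general.

## 5 Conclusion

The optimality guarantee of Shao and Kwiatkowska follows from the pathwise bounds (2) and two limits, first in the reward bound and then in the discount factor. The structure of the induced Markov chains is needed only for numerical error bounds. Our results concern maximizers of the expected return. The convergence of a particular learning algorithm to such a maximizer is a separate question that we have not addressed.

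## References

Numbered results are cited from the arXiv versions where these are listed.

[Blackwell, 1962] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2):719–726, 1962.

[Bozkurt *et al.*, 2020] A. K. Bozkurt, Y. Wang, M. M. Zavlanos, and M. Pajic. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. In *ICRA*, 2020. arXiv:1909.07299.

[de Alfaro *et al.*, 2003] L. de Alfaro, T. A. Henzinger, and R. Majumdar. Discounting the future in systems theory. In *ICALP*, pages 1022–1037, 2003.

[Gimbert and Zielonka, 2007] H. Gimbert and W. Zielonka. Limits of multi-discounted Markov decision processes. In *LICS*, 2007.

[Gimbert and Zielonka, 2010] H. Gimbert and W. Zielonka. Blackwell-optimal strategies in priority mean-payoff games. arXiv:1006.1402, 2010.

[Hahn *et al.*, 2019] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. In *TACAS*, pages 395–412, 2019. arXiv:1810.00950.

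[Hahn *et al.*, 2020a] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Reward shaping for reinforcement learning with omega-regular objectives. arXiv:2001.05977, 2020.

[Hahn *et al.*, 2020b] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Faithful and effective reward schemes for model-free reinforcement learning of omega-regular objectives. In *ATVA*, 2020.

[Shao, 2026] D. Shao. Learning optimal and sample-efficient decision policies with guarantees. arXiv:2602.17978, 2026.

[Shao and Kwiatkowska, 2023] D. Shao and M. Kwiatkowska. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. In *IJCAI*, 2023. arXiv:2305.01381.

[Shapley, 1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39(10):1095–1100, 1953.

[Sickert *et al.*, 2016] S. Sickert, J. Esparza, S. Jaax, and J. Křetínský. Limit-deterministic Büchi automata for linear temporal logic. In *CAV*, 2016.

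[Voloshin *et al.*, 2023] C. Voloshin, A. Verma, and Y. Yue. Eventual discounting temporal logic counterfactual experience replay. In *ICML*, 2023. arXiv:2303.02135.

## A Auxiliary Results: Proofs

### A.1 Proof of Fact 1

Let $\beta<1$ be the largest discount. The right-hand side of

$$
v(x)=\max_a\sum_yT(x,a,y)\bigl(r(x,a,y)+d(x,a,y)\,v(y)\bigr)
$$

is a $\beta$-contraction in the maximum norm, so the equation has a solution $v$. Let $\pi\in\Pi$ choose a maximizing action at each state. For any policy $\sigma$, conditioning on the history up to $x_H$ shows that

$$
\mathbb E_\sigma\Bigl[\sum_{t<H}w_tr_t+w_Hv(x_H)\Bigr]
$$

is non-increasing in $H$, and is constant when $\sigma=\pi$. It equals $v(x_0)$ at $H=0$. It tends to $\mathbb E_\sigma[G]$ as $H\to\infty$, because $w_H\le\beta^H$. Hence $\mathbb E_\sigma[G]\le v(x_0)=\mathbb E_\pi[G]$. ∎

### A.2 Proof of Proposition 1

Fix $\pi\in\Pi$ and consider the Markov chain that it induces.

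*Finiteness.* Let $m=|X|$, let $\eta$ be the least positive transition probability, and put $\theta=\eta^m$. For $B\subseteq X$, let $\tau_B=\inf\{t\ge1:x_t\in B\}$. From any state where $\tau_B<\infty$ has positive probability, a shortest path to $B$ shows that $\tau_B\le m$ has probability at least $\theta$. Applying this to successive blocks of $m$ steps gives, from every starting state,

$$
\mathbb P(km<\tau_B<\infty)\le(1-\theta)^k,\qquad\text{and so}\qquad \mathbb E[\tau_B;\,\tau_B<\infty]\le m/\theta .
$$

Taking $B=F$ gives $D\le m/\theta$.

Now let $B$ be the set of states from which $\tau=\infty$ almost surely. Then $N\le\tau_B$ almost surely. Each block of $m$ steps that starts outside $B$ contains an accepting step with conditional probability at least $\theta$. So almost every path with $\tau_B=\infty$ has $N=\infty$. It follows that

$$
\mathbb E_\pi[N;\,N<\infty]\le\mathbb E_\pi[\tau_B;\,\tau_B<\infty]\le m/\theta ,
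$$

and hence $C\le m/\theta$.

*Upper bound.* By Lemma 1, $G_\gamma\le1$ when $N=\infty$, and $G_\gamma\le UN$ otherwise. Taking expectations gives $V_\gamma^\pi\le p^\pi+CU$.

*Lower bound.* Let $L_k$ be the number of steps preceded by exactly $k$ accepting steps. Apply the strong Markov property just after the $k$-th accepting step, or at time 0 if $k=0$. This gives

$$
\mathbb E_\pi[L_k;\,N=\infty]\le\mathbb E_\pi[L_k;\,N>k]\le D .
$$

The difference $w_t-w_{t+1}$ equals $w_tr_t$ at an accepting step and $(1-\gamma)w_t$ at any other step. When $N=\infty$ we have $w_t\to0$, so these differences sum to 1. On this event, therefore,

$$
1-G_\gamma\le(1-\gamma)\sum_{t\ge0}w_t\le(1-\gamma)\sum_{k\ge0}(1-\rho)^kL_k .
$$

Integrating over $\{N=\infty\}$, and using $G_\gamma\ge0$ elsewhere, gives $p^\pi-V^\pi_\gamma\le D(1-\gamma)/\rho$. ∎
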